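\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\def\sgn{\mathrm{sgn}}
\def\dist{\mathrm{dist}}
\def\STGP{\mathcal{STGP}}
\def\cB{\mathcal B}
\def\cR{\mathcal R}
\def\mbR{\mathbb R}
\def\mbZ{\mathbb Z}
\def\rD{\mathrm D}
\def\rT{\mathrm T}
\def\eps{\varepsilon}

\title{Soft Thresholding Buys Exactly One Derivative:\\ Optimal Rates for Scalar-on-Image Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The soft-thresholded Gaussian process was designed for regression coefficients that are continuous, sparse, and smooth where they do not vanish. We determine how well such coefficients can be estimated and whether this prior estimates them optimally. With $\alpha$ derivatives on the active regions of a $d$-dimensional image, the minimax rate is $n^{-\alpha/(2\alpha+d)}$, without any assumption on the number or shape of the regions. A soft-thresholded Gaussian process attains this rate with $\alpha$ replaced by $\min(\alpha,5/2)$, and an unthresholded process attains it with $\min(\alpha,3/2)$. Both exponents are sharp over a family of kernels that includes the Mat\'ern and squared exponential kernels, with arbitrary hyperpriors. Every stationary kernel saturates at some finite smoothness, and one fixed coefficient exhibits all these limits. We then remove the saturation by switching each cluster above the threshold on or off with an independent coin. The resulting posterior attains the minimax rate adaptively over any prescribed range of smoothness, with no logarithmic loss.
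\end{abstract}

\section{Introduction}

In scalar-on-image regression the voxels far outnumber the subjects, so inference rests on the structure of the coefficient image. One expects the effect to be confined to certain regions, to vary smoothly inside them, and to fade to zero at their edges. Goldsmith, Huang and Crainiceanu (2014) modelled the regions and the effects by two separate random fields, which allows jumps at the edges. Kang, Reich and Staicu (2016), hereafter KRS, formalized all three expectations as a class of piecewise smooth, sparse and continuous functions. As a prior for this class they proposed the soft-thresholded Gaussian process, and they studied its support and posterior consistency.

Related thresholded priors appear in Shi and Kang (2015), Li, Li and Kang (2024) and Ma et al.\ (2026). Spline methods for locally sparse coefficients are studied by Lin et al.\ (2015) and Zhu et al.\ (2026). To our knowledge, this literature gives neither the optimal rate on the class of KRS nor the rate that thresholding attains on it. Classical results do not supply the answer. A member of the class is globally no better than Lipschitz, however smooth it is on its support. The minimax theory of piecewise smooth images (Korostelev and Tsybakov, 1993) needs regular boundaries, whereas here there may be infinitely many regions, with boundaries of positive volume.

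We answer both questions. For coefficients with $\alpha$ derivatives on their support, the rates have the form $n^{-\gamma/(2\gamma+d)}$ with the following exponents.
\begin{center}
\begin{tabular}{lc}
\toprule
Procedure & Exponent $\gamma$\\
\midrule
Gaussian process & $\min(\alpha,3/2)$\\
Soft-thresholded Gaussian process & $\min(\alpha,5/2)$\\
Soft-thresholded Gaussian process with a switch for each cluster & $\alpha$\\
Best possible estimator & $\alpha$\\
\bottomrule
\end{tabular}
\end{center}
Soft thresholding therefore gives a polynomial gain, and it is minimax optimal up to $\alpha=5/2$. Beyond that point it cannot be made optimal by tuning the amplitude, length scales or smoothness of the usual kernels, or a polynomially bounded threshold, even through hyperpriors. The obstruction is a gradual onset, such as the edge of a raised cosine bump. The latent process reaches the threshold there with zero slope, and its smooth continuation rises again on the null side. Keeping it below the threshold requires a singularity. The switched prior lets the process rise and turns the unwanted cluster off.

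The proofs have three main parts. First, every member of the class is the soft threshold of a function with $\min(\alpha,5/2)$ derivatives in mean square. This extends by one order the phenomenon found by Bourdaud and Meyer (1991) for truncations of Sobolev functions. Second, if a thresholded Gaussian posterior contracts at rate $\eps$, then the truth is close to the soft threshold of a function with $O(n\eps^2)$ frequencies. A prediction argument based on Toeplitz determinants (Grenander and Szeg\H o, 1958) limits the accuracy of such approximations. Earlier lower bounds for Gaussian priors use the concentration function (Castillo, 2008) or the linearity of the posterior mean (Giordano, Ray and Schmidt-Hieber, 2022; Agapiou and Wang, 2024). Here the posterior mean is nonlinear, the latent truth is not identified, and the prior may be a mixture. Third, only $O(\eps^{-d/\alpha})$ clusters matter at accuracy $\eps$. Counting components by polynomial approximation in this way is an idea of Yomdin (1985), developed by Buhovsky et al.\ (2022).

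\section{Model}

\subsection{Scalar-on-image regression}

The image domain is the unit cube with opposite faces identified, $\cB=\mbR^d/\mbZ^d$. The voxels form the regular grid $S=\{s_1,\ldots,s_p\}=(q^{-1}\mbZ/\mbZ)^d$, where $p=q^d$. For subjects $i=1,\ldots,n$ we observe an image $X_i\in\mbR^p$ and a response
\begin{equation}\label{eq:model}
Y_i=p^{-1/2}\sum_{j=1}^p\beta(s_j)X_{i,j}+\sigma\zeta_i,
\end{equation}
where the $\zeta_i$ are standard normal and independent of each other and of the images. As in the theory of KRS, $\sigma$ and the effects of scalar covariates are known, and we have subtracted the latter. The data are denoted by $\rD_n$. Errors are measured in the norm
\[
\|f\|_S=\Big\{p^{-1}\sum_{j=1}^pf(s_j)^2\Big\}^{1/2}.
\]

\subsection{Soft-thresholded and Switched Gaussian Processes}

For $\lambda\ge0$ let $g_\lambda(x)=\sgn(x)(|x|-\lambda)_+$. This function is $1$-Lipschitz. We write $\beta\sim\STGP(\lambda,\kappa)$ if $\beta=g_\lambda(W)$ for a centred stationary Gaussian process $W$ on $\cB$ with covariance function $\kappa$. A \emph{hierarchical} soft-thresholded Gaussian process first draws $(\lambda,\kappa)$ from a hyperprior, which may depend on $n$. Random amplitudes are included, because $tg_\lambda(W)=g_{t\lambda}(tW)$ for $t>0$.

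The \emph{clusters} of a continuous function $W$ are the connected components $C_1,C_2,\ldots$ of $\{|W|>\lambda\}$, listed in the order in which a fixed dense sequence visits them. A \emph{switched version} of $g_\lambda(W)$ is a function
\begin{equation}\label{eq:switch}
\beta(s)=g_\lambda\{W(s)\}\sum_l\xi_l\,I[s\in C_l],\qquad \xi_l\in\{0,1\}.
\end{equation}
It is continuous, because $g_\lambda(W)$ vanishes on the boundary of every cluster. The switched prior takes the $\xi_l$ to be independent Bernoulli$(\omega)$ variables, independent of $W$. It treats a cluster as the unit of selection, as is customary in testing for brain activation (Friston et al., 1994).

All our upper bounds use one latent process. Let $\phi_k(s)=\cos(2\pi k^\rT s)+\sin(2\pi k^\rT s)$, fix an integer $m>d/2$, and set
\begin{equation}\label{eq:latent}
W=n^{-1/2}K^mW_m,\qquad W_m=\sum_{k\in\mbZ^d}(1+|k|^2)^{-m/2}Z_k\phi_k .
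\end{equation}
The $Z_k$ are standard normal, $\Pi(K=j)\propto\exp(-j^d)$ for integers $j\ge1$, and all these variables are independent. Thus $W$ is a periodic Mat\'ern process with a random amplitude, a familiar device for adaptation (van Waaij and van Zanten, 2016). We denote the prior \eqref{eq:switch}--\eqref{eq:latent} by $\Pi_{\lambda,\omega}$, and define
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}
\min(\alpha,3/2)&\text{if }\lambda=0,\ \omega=1\quad\text{(no threshold)},\\
\min(\alpha,5/2)&\text{if }\lambda>0,\ \omega=1\quad\text{(soft threshold)},\\
\alpha&\text{if }\lambda>0,\ 0<\omega<1\quad\text{(soft threshold and switches)}.
\end{cases}
\end{equation}

\section{Theoretical Properties}

We first find how smooth a latent function can be made (Theorem \ref{thm:latent}) and how many clusters matter (Lemma \ref{lem:cluster}). These results give the prior mass near the truth (Lemma \ref{lem:mass}), and hence the contraction rates (Theorem \ref{thm:upper}). We then turn contraction into a statement about approximation (Lemmas \ref{lem:reduce} and \ref{lem:approx}) and deduce the limits of the priors without switches (Theorem \ref{thm:lower}). The longer proofs are in the appendices.

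\subsection{Notations and Definitions}

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Lebesgue norms on $\cB$, $\hat f_k$ for Fourier coefficients, and $\|f\|_{H^m}^2=\sum_k(1+|k|^2)^m|\hat f_k|^2$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. Constants never depend on $n$, on $q$, or on the particular member of a function class.

\begin{definition}
For $\alpha>0$ let $r$ be the largest integer strictly below $\alpha$. The space $C^\alpha$ consists of functions on $\cB$ whose derivatives of order $r$ are H\"older continuous with exponent $\alpha-r$, with the usual norm. The Besov space $B^\gamma=B^\gamma_{2,\infty}$ has norm
\[
\|f\|_{B^\gamma}=\|f\|_2+\sup_{t\ge1}t^\gamma\Big(\sum_{|k|>t}|\hat f_k|^2\Big)^{1/2}.
\]
\end{definition}

We use three standard properties (Schmeisser and Triebel, 1987). The space $C^\gamma$ embeds in $B^\gamma$. Multiplication by a smooth function is bounded on $B^\gamma$. For $\gamma<2$ an equivalent norm is $\|f\|_2+\sup_{t\ne0}|t|^{-\gamma}\|f(\cdot+t)-2f+f(\cdot-t)\|_2$.

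\begin{definition}
For $\alpha,M>0$ and $0<\delta\le1/8$, let $\Theta_\alpha=\Theta_\alpha(M,\delta)$ be the set of continuous functions $\beta$ on $\cB$ with the following properties.
\begin{enumerate}
\item[(i)] The open sets $\cR_1=\{\beta>0\}$ and $\cR_{-1}=\{\beta<0\}$ are at distance at least $\delta$.
\item[(ii)] On $\cR_1\cup\cR_{-1}$, $\beta$ agrees with some $F$ satisfying $\|F\|_{C^\alpha}\le M$.
\end{enumerate}
\end{definition}

This is the class in Definition 2 of KRS, with explicit constants and general smoothness. They ask for disjoint closures and for smoothness on those closures in the sense of Whitney (1934), which provides the extension $F$. We allow the regions to be empty, but our lower bounds do not use this freedom. Continuity forces $F=0$ on $\partial\cR_1\cup\partial\cR_{-1}$. Every open set occurs as $\cR_1$, since every closed set is the zero set of a smooth nonnegative function.

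The lower bounds for thresholded priors all concern one coefficient. For $t\in[0,1)$ let
\[
b_1(t)=\sin^2(2\pi t)\,I[0\le t\le \tfrac12],\qquad b_2(t)=(t-\tfrac58)(\tfrac78-t)\,I[\tfrac58\le t\le\tfrac78],
\]
and, for any fixed $c_*>0$ and $s=(s^{(1)},\ldots,s^{(d)})$, let
\begin{equation}\label{eq:star}
\beta_*(s)=c_*\prod_{j=1}^db_1(s^{(j)})-c_*\prod_{j=1}^db_2(s^{(j)}).
\end{equation}
It consists of one positive and one negative bump, each analytic on its support. For any $\alpha$, $M$ and $\delta$, it belongs to $\Theta_\alpha(M,\delta)$ when $c_*$ is small enough.

\subsection{Conditions for Theoretical Results}

\begin{condition}\label{c:grid}
The grid satisfies $q\ge n$, that is, $p\ge n^d$.
\end{condition}

\begin{condition}\label{c:design}
The images are independent and identically distributed. There are positive constants such that $c_{\min}\le E(v^\rT X_1)^2\le c_{\max}$ and $E(v^\rT X_1)^4\le c_4$ for all unit vectors $v$ and all $n$.
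\end{condition}

Condition \ref{c:grid} is the lower bound on the resolution used by KRS; we need no upper bound. Condition \ref{c:design} is their eigenvalue condition, with a fourth moment in place of their small ball assumption. The moment bound is automatic for centred Gaussian images.

The other two conditions concern only the lower bounds. Index the frequencies of the grid by the integer vectors $k$ with $-q/2<k_j\le q/2$, and define the spectrum of a kernel by $v_k=p^{-1}\sum_{s\in S}\kappa(s)\cos(2\pi k^\rT s)$. The functions $\phi_k$ are orthonormal for $\|\cdot\|_S$, and on the grid the process has the law of $\sum_kv_k^{1/2}Z_k\phi_k$. Fix a constant $A\ge1$.

\begin{condition}\label{c:lambda}
Under the hyperprior, $0\le\lambda\le n^A$ almost surely.
\end{condition}

\begin{condition}\label{c:kernel}
For almost every kernel under the hyperprior there is an axis $i$ such that $v_k\le v_l$ whenever $A\max_j|l_j|\le|k_i|$.
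\end{condition}

Condition \ref{c:kernel} says that, in at least one direction, high frequencies carry no more variance than much lower ones. It holds with $A=\pi d^{1/2}/2$ for all periodized Mat\'ern and squared exponential kernels, with any amplitude, any smoothness and any length scale on each axis (Lemma \ref{lem:kernel}). In particular it holds for \eqref{eq:latent}.

\subsection{Large Support}

Lemma 2 of KRS asserts that a coefficient is the soft threshold of a function as smooth as its extension $F$. This fails once two continuous derivatives are required. Indeed, suppose $g_\lambda(f)=\beta_*$, and move along a line that enters the positive bump through the middle of a face at $t=0$. Then $f=\lambda+c\sin^2(2\pi t)$ for small $t>0$, while $f\le\lambda$ for small $t<0$. So $f$ is not twice differentiable at $t=0$.

In mean square more can be saved. The reason is the following inequality, which is in the spirit of Ghisi and Gobbino (2013).

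\begin{lemma}\label{lem:one}
Let $u$ be a function on $\mbR/\mbZ$ with $|u'(x)-u'(y)|\le M|x-y|^\theta$, where $0<\theta\le1/2$. Then, for all $h>0$,
\[
\int_0^1u'(x)^2\,I\big[\,|u(x)|\le h|u'(x)|\,\big]\,dx\le2M^2h^{2\theta}.
\]
\end{lemma}

\begin{proof}
Consider a maximal interval on which $u'\ne0$, of length $\ell$. The derivative vanishes at its endpoints, so $|u'|\le M\ell^\theta$ on it, and it contributes at most $M^2\ell^{2\theta+1}$. Since $u$ is monotone there, it also contributes at most
\[
M\ell^\theta\int|u'|\,I[\,|u|\le hM\ell^\theta\,]\le2hM^2\ell^{2\theta}.
\]
Now use $\min(h,\ell)\le h^{2\theta}\ell^{1-2\theta}$ and sum over the intervals.
\end{proof}

\begin{theorem}\label{thm:latent}
(Latent Representation) Fix $\lambda\ge0$. Let $\gamma=\min(\alpha,5/2)$ if $\lambda>0$, and $\gamma=\min(\alpha,3/2)$ if $\lambda=0$. Every $\beta\in\Theta_\alpha(M,\delta)$ can be written as $\beta=g_\lambda(f)$ with
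\[
\|f\|_{B^\gamma}+\|f\|_{C^{\min(\alpha,1)}}\le C(d,\alpha,M,\delta,\lambda).
\]
\end{theorem}

Theorem \ref{thm:latent} shows that the threshold gains up to a full derivative, uniformly over all shapes of the regions. To go further we use the switches. A \emph{piecewise polynomial with $N$ pieces} is a function that is a polynomial of degree less than $m$ on each of at most $N$ cubes partitioning $[0,1)^d$.

\begin{lemma}\label{lem:cluster}
Let $P$ be a piecewise polynomial with $N$ pieces, and let $\lambda\ge0$ and $\eta>0$. There are at most $C(d,m)N$ disjoint sets $U_l$ such that, for every continuous $W$ with $\|W-P\|_\infty\le\eta$,
\begin{enumerate}
\item[(i)] each $U_l$ lies in a single cluster of $W$;
\item[(ii)] $|g_\lambda(W)|\le2\eta$ outside $\bigcup_lU_l$.
\end{enumerate}
Consequently the switched versions of $g_\lambda(W)$, for all such $W$, are covered by $2^{C(d,m)N}$ balls of radius $2\eta$ in the supremum norm.
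\end{lemma}

\begin{proof}
In each cube take the connected components of $\{|P|>\lambda+\eta\}$. This set is defined by boundedly many polynomial inequalities of bounded degree, so it has at most $C(d,m)$ components (Bochnak, Coste and Roy, 1998). On each component $|W|>\lambda$, which gives (i). Elsewhere $|W|\le\lambda+2\eta$, which gives (ii). The centres of the balls are the functions $g_\lambda(P)\sum_l\xi_lI[s\in U_l]$ with $\xi_l\in\{0,1\}$.
\end{proof}

\begin{lemma}\label{lem:mass}
(Prior mass of neighborhoods) Suppose Condition \ref{c:grid} holds and $0<\alpha<m$. In each case of \eqref{eq:gamma}, let $K_n=\lceil n^{1/(2\gamma+d)}\rceil$ and $\eps_n=(K_n^d/n)^{1/2}$. Then, for all large $n$,
\[
\inf_{\beta_0\in\Theta_\alpha}\Pi_{\lambda,\omega}\big(\|\beta-\beta_0\|_S\le C\eps_n\big)\ge\exp(-Cn\eps_n^2).
\]
\end{lemma}

\subsection{Posterior Contraction}

\begin{theorem}\label{thm:upper}
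(Contraction and Minimax Rates) Suppose Conditions \ref{c:grid} and \ref{c:design} hold.
\begin{enumerate}
\item[(a)] In each case of \eqref{eq:gamma}, and for every $0<\alpha<m$, there is a constant $L$ such that
\[
\sup_{\beta_0\in\Theta_\alpha}E_{\beta_0}\Pi_{\lambda,\omega}\big[\|\beta-\beta_0\|_S>Ln^{-\gamma/(2\gamma+d)}\mid\rD_n\big]\to0 .
\]
\item[(b)] For every $\alpha>0$ there is $c>0$ such that, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\hat\beta}\sup_{\beta_0\in\Theta_\alpha}P_{\beta_0}\big[\|\hat\beta-\beta_0\|_S\ge cn^{-\alpha/(2\alpha+d)}\big]>0 .
\]
\end{enumerate}
\end{theorem}

The centre of a nearly smallest ball of posterior mass $3/4$ inherits the contraction rate, and $m$ may be as large as we wish. Hence the minimax rate on $\Theta_\alpha$ is $n^{-\alpha/(2\alpha+d)}$ for every $\alpha$. It is the rate for globally smooth coefficients: the unknown regions cost only a constant factor. The switched prior attains it without knowledge of $\alpha$, $M$ or $\delta$, for any fixed $\lambda>0$ and $0<\omega<1$. The prior without switches attains it for $\alpha\le5/2$, which covers the minimal smoothness assumed by KRS when $d\le3$.

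\subsection{Saturation}

We now show that the values $3/2$ and $5/2$ are limits of the priors themselves. In the next two lemmas the constants do not depend on $\lambda$ or $\kappa$.

\begin{lemma}\label{lem:reduce}
(Reduction to few frequencies) Let $\Pi=\STGP(\lambda,\kappa)$, and let $\Lambda=\{k:v_k>1/n\}$. For each $b\ge1$ there are $C$ and $\eps_0>0$ with the following property. If $q\ge20$, $0<\eps\le\eps_0$ and
\begin{equation}\label{eq:doubling}
\Pi(\|\beta-\beta_*\|_S\le\eps)>e^{-2n\eps^2}\int\exp(-bn\|\beta-\beta_*\|_S^2)\,d\Pi(\beta),
\end{equation}
then $|\Lambda|\le Cn\eps^2$, and some $h$ in the span of $\{\phi_k:k\in\Lambda\}$ satisfies $\|g_\lambda(h)-\beta_*\|_S\le C\eps$.
\end{lemma}

\begin{lemma}\label{lem:approx}
(Limit of thresholded approximation) Suppose $q\ge n$, $0\le\lambda\le n^A$ and $1\le N\le n^{1/2}$. Let $h$ be a real function on $S$ whose frequencies take at most $N$ distinct values in some one coordinate. Then, for all large $n$,
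\[
\|g_\lambda(h)-\beta_*\|_S^2+n^{-2}\ge c\,(N\log n)^{-5}.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
(Saturation) Let $\Pi_n$ be any sequence of hierarchical soft-thresholded Gaussian process priors, and suppose Conditions \ref{c:grid}--\ref{c:lambda} hold. There is $c>0$ such that
\[
E_{\beta_*}\Pi_n\big[\|\beta-\beta_*\|_S\le c\,r_n\mid\rD_n\big]\to0
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $r_n=(n\log n)^{-5/12}$, with no condition on the stationary kernels;
\item[(b)] $r_n=\{n(\log n)^d\}^{-5/(10+2d)}$, if Condition \ref{c:kernel} holds;
\item[(c)] $r_n=n^{-3/(6+2d)}$, if Condition \ref{c:kernel} holds and $\lambda=0$.
\end{enumerate}
\end{theorem}

Part (b) matches Theorem \ref{thm:upper} at $\gamma=5/2$ up to a logarithm, and part (c) matches it at $\gamma=3/2$. Thus, under Conditions \ref{c:grid}--\ref{c:kernel}, \emph{some soft-thresholded Gaussian process is minimax on $\Theta_\alpha$ if and only if $\alpha\le5/2$}. By part (a), no mixture of stationary kernels is minimax when $\alpha>5d/2$. The failure occurs at a fixed truth, and asymptotically all of the posterior mass misses the ball. For two-dimensional images the rates at $\beta_*$ are $n^{-3/10}$ without a threshold and, up to a logarithm, $n^{-5/14}$ with one. With switches and large $m$, the exponent is arbitrarily close to $-1/2$.

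\section{Discussions}

The soft-thresholded Gaussian process uses one field to decide both where the effect lies and how large it is. Our results show what this coupling achieves. It handles boundaries of arbitrary geometry and gains one derivative over a Gaussian process. It stops there because it must keep every excursion of the latent field. One binary variable per cluster is enough to reach the minimax rate, and it preserves continuity.

Some questions remain. Theorem \ref{thm:lower}(b) leaves a logarithmic gap. For $d\ge2$ we do not know whether kernels violating Condition \ref{c:kernel} can improve on the exponent $5/2$ uniformly over the class. We have treated periodic stationary kernels and well-conditioned designs, and we have not studied computation for the switched prior. For selection, the proportion of voxels at which the sign is wrong and $\max(|\beta|,|\beta_0|)>t$ is at most $\|\beta-\beta_0\|_S^2/t^2$. Theorem \ref{thm:upper} therefore gives a rate for such errors, but we make no claim of exact sign recovery.

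\appendix
\section*{Appendix 1}

\subsection*{Results Quoted from the Literature}

Let $\mathbb H$ be the unit ball of $H^m$, which is the reproducing kernel Hilbert space of $W_m$. Let $\mathbb B$ be the unit ball of the continuous functions in the supremum norm.

\begin{enumerate}
\item[(F1)] (Birman and Solomjak, 1967.) Every member of $\mathbb H$ is within $CN^{-m/d}$, in the supremum norm, of a piecewise polynomial with $N$ pieces. For $\eta\le1$, $\mathbb H$ is covered by $\exp(C\eta^{-d/m})$ supremum norm balls of radius $\eta$ with centres in $\mathbb H$.

\item[(F2)] (Li and Linde, 1999.) This entropy bound implies, for $\eta\le1$, that
\[
\Pi(\|W_m\|_\infty\le\eta)\ge\exp\{-C\eta^{-2d/(2m-d)}\}.
\]

\item[(F3)] (The Cameron--Martin and Borell inequalities; see van der Vaart and van Zanten, 2008.) Let $\pi_\eta=\Pi(\|W_m\|_\infty\le\eta)$, and let $\Phi$ be the standard normal distribution function. Then
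\[
\Pi(\|W_m-h\|_\infty\le\eta)\ge e^{-\|h\|_{H^m}^2/2}\pi_\eta,\qquad
\Pi(W_m\in r\mathbb H+\eta\mathbb B)\ge\Phi\{\Phi^{-1}(\pi_\eta)+r\}.
\]

\item[(F4)] (Ghosal, Ghosh and van der Vaart, 2000, Theorem 2.1 and its proof.) Consider $n$ independent and identically distributed observations. Suppose the prior gives mass at least $e^{-c_1n\eps^2}$ to the densities for which the first two moments of the log likelihood ratio of the truth to that density are at most $\eps^2$. Suppose also that a set of prior mass at least $1-e^{-(c_1+4)n\eps^2}$ is covered by $e^{c_2n\eps^2}$ Hellinger balls of radius $c_2\eps$. Then the expected posterior mass at Hellinger distance more than $L\eps$ from the truth is at most $C/(n\eps^2)$, where $L$ and $C$ depend only on $c_1$ and $c_2$.
\end{enumerate}

\subsection*{Auxiliary Lemmas}

The first lemma is a weighted form of the usual lower bound on the marginal likelihood.

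\begin{lemma}\label{lem:evidence}
Suppose Condition \ref{c:design} holds, and let $b=1+c_{\max}/\sigma^2$. For any prior $\Pi$ put $Z=\int\exp(-bn\|\beta-\beta_0\|_S^2)\,d\Pi$. For every measurable set $G$ and every $x>0$,
\[
E_{\beta_0}\Pi(G\mid\rD_n)\le e^x\,\Pi(G)/Z+C/x+C/n .
\]
\end{lemma}

\begin{proof}
Let $d\nu=Z^{-1}\exp(-bn\|\beta-\beta_0\|_S^2)\,d\Pi$ and $\varrho^2=\int\|\beta-\beta_0\|_S^2\,d\nu$. Put $u_i=p^{-1/2}\sum_j(\beta-\beta_0)(s_j)X_{i,j}$, and let $\mathcal L$ be the likelihood ratio of $\beta$ to $\beta_0$. Jensen's inequality under $\nu$ gives
\[
\log\int\mathcal L\,d\Pi-\log Z\ \ge\ bn\varrho^2+\frac1\sigma\sum_i\zeta_i\int u_i\,d\nu-\frac1{2\sigma^2}\sum_i\int u_i^2\,d\nu .
\]
The variable $\int u_i^2\,d\nu$ has mean at most $c_{\max}\varrho^2$. By Minkowski's inequality its second moment is at most $c_4\varrho^4$. So the last sum is at most $2c_{\max}n\varrho^2$, except with probability $C/n$. The middle term is centred with variance at most $Cn\varrho^2$. It is below $-(n\varrho^2+x)$ with probability at most $Cn\varrho^2/(n\varrho^2+x)^2\le C/x$. Outside these two events $\int\mathcal L\,d\Pi\ge e^{-x}Z$. Finally, $E_{\beta_0}\int_G\mathcal L\,d\Pi=\Pi(G)$.
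\end{proof}

\begin{lemma}\label{lem:filter}
Let $z_1,\ldots,z_N$ lie on the unit circle, let $T>0$, and let $J$ be a positive integer with $J\ge N\log_2(1+T^2J)$. There is a polynomial $Q(z)=1+\sum_{j=1}^Jx_jz^j$ with $\sum_{j\ge1}|x_j|^2\le1$ and $\max_k|Q(z_k)|\le1/T$.
\end{lemma}

\begin{proof}
Let $\Gamma_j$ be the $j\times j$ Toeplitz matrix of the Hermitian form
\[
\sum_{l=0}^{j-1}|x_l|^2+T^2\sum_{k=1}^N\Big|\sum_{l=0}^{j-1}x_lz_k^l\Big|^2 .
\]
Its minimum subject to $x_0=1$ is $\det\Gamma_j/\det\Gamma_{j-1}$, where $\det\Gamma_0=1$. The matrix $\Gamma_J-I$ is nonnegative definite, with rank at most $N$ and trace $T^2JN$. Hence $\det\Gamma_J\le(1+T^2J)^N\le2^J$. One of the first $J$ minima is therefore at most $2$, and its minimizer gives $Q$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Suppose the Fourier coefficients of a continuous kernel on $\cB$ have the form $\int_0^\infty\exp(-t\sum_ja_j^2k_j^2)\,\nu(dt)$, where $a_j>0$ and $\nu$ is a positive measure. Then the kernel satisfies Condition \ref{c:kernel} with $A=\pi d^{1/2}/2$.
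\end{lemma}

\begin{proof}
Summing over aliased frequencies shows that $v_k$ is a mixture over $t$ of $\prod_j\vartheta_j(k_j)$, where $\vartheta_j(x)=\sum_{r\in\mbZ}\exp\{-ta_j^2(x+rq)^2\}$. Poisson summation and Jacobi's triple product give
\[
\frac{\vartheta_j(x)}{\vartheta_j(0)}=\prod_{r\ge1}\{1-c_{r,j}\sin^2(\pi x/q)\},\qquad c_{r,j}=\frac{4y_j^{2r-1}}{(1+y_j^{2r-1})^2},\qquad y_j=e^{-\pi^2/(ta_j^2q^2)} .
\]
Choose $i$ with the largest $a_i$, so that $0<c_{r,j}\le c_{r,i}<1$. If $A\max_j|l_j|\le|k_i|$, then $\sum_j\sin^2(\pi l_j/q)\le4k_i^2/q^2\le\sin^2(\pi k_i/q)$. It follows that
\[
\prod_j\{1-c_{r,j}\sin^2(\pi l_j/q)\}\ge1-c_{r,i}\sin^2(\pi k_i/q)\ge\prod_j\{1-c_{r,j}\sin^2(\pi k_j/q)\}.
\]
Multiply over $r$ and integrate over $t$.
\end{proof}

\section*{Appendix 2}

\subsection*{Proof of Theorem \ref{thm:latent}}

The classes decrease with $\alpha$, up to a change of $M$, so we may assume $\alpha=\gamma$.

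\medskip\noindent\emph{Step 1: the extension outside one region.} Suppose $\lambda>0$, so that $\alpha\le5/2$. Let $\cR=\cR_1$ be nonempty, and write $\rho(s)=\dist(s,\cR)$. For $h=2^{-j}$ with $j\ge3$, define
\[
E_h=\{h\le\rho<2h\},\qquad a_h(x)=\sup\{F(y)_+:y\in E_h,\ |y-x|<h/4\},
\]
where an empty supremum is zero. Since $F=0$ on $\partial\cR$, we have $\|a_h\|_\infty\lesssim h^{\min(\alpha,1)}$. We claim that
\begin{equation}\label{eq:ah}
\|a_h\|_2\lesssim h^\alpha .
\end{equation}
Only $\alpha>1$ needs proof. Let $y\in E_h$, and let $z\in\partial\cR$ be a nearest point of $\overline\cR$. We first show that
\begin{equation}\label{eq:normal}
\nabla F(z)^\rT(y-z)=-|\nabla F(z)|\,|y-z| .
\end{equation}
Suppose $\nabla F(z)\ne0$. By the implicit function theorem, $z$ has a neighborhood in which $\{F>0\}$ is connected. The set $\cR$ meets this connected set and is both open and closed in $\{F>0\}$, so it contains it. Every direction $v$ with $\nabla F(z)^\rT v>0$ therefore enters $\cR$. As $z$ is a nearest point, each such $v$ has $v^\rT(y-z)\le0$. Thus $y-z$ is a negative multiple of $\nabla F(z)$, which proves \eqref{eq:normal}.

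If $\alpha\le2$, Taylor's formula and \eqref{eq:normal} give $F(y)\le Ch^\alpha$, and \eqref{eq:ah} follows. Otherwise write $\alpha=2+\theta$ with $0<\theta\le1/2$, and let $H=\max_{i,l}|\partial_i\partial_lF|$. If $F(y)>0$ and $|x-y|<h/4$, then
\[
0<F(y)\le-h|\nabla F(z)|+Ch^2\{H(x)+h^\theta\}.
\]
This bounds both $F(y)$ and $|\nabla F(z)|$. Since $|x-z|\le3h$, wherever $a_h(x)>0$ we obtain
\[
a_h(x)\lesssim h^2\{H(x)+h^\theta\},\qquad|\nabla F(x)|\lesssim h\{H(x)+h^\theta\}.
\]
The set where $H\le h^\theta$ contributes $O(h^{2\alpha})$ to $\|a_h\|_2^2$. On the rest, choose an entry of the Hessian that attains $H$. This gives
\[
\|a_h\|_2^2\lesssim h^{2\alpha}+h^4\sum_{i,l}\int_\cB(\partial_i\partial_lF)^2\,I\big[\,|\partial_lF|\le Ch|\partial_i\partial_lF|\,\big].
\]
Apply Lemma \ref{lem:one} to $u=\partial_lF$ on each line parallel to axis $i$. Each integral is $O(h^{2\theta})$, which proves \eqref{eq:ah}.

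\medskip\noindent\emph{Step 2: pushing the extension below zero.} Let $V_h$ be the convolution of $a_h$ with a fixed smooth probability density, rescaled to have support in the open ball of radius $h/4$. Then $V_h\ge F_+$ on $E_h$, and $V_h$ vanishes outside $\{h/2\le\rho\le5h/2\}$. Its derivatives of order $r$ have norm at most $C_rh^{-r}\|a_h\|$, in both $L^2$ and $L^\infty$.

Put $V=\sum_hV_h$. At most three terms are nonzero at any point, so $V$ is bounded in $C^{\min(\alpha,1)}$. By \eqref{eq:ah} and the bounds for $r=0$ and $r=3$,
\[
\Big(\sum_{|k|>t}|\hat V_k|^2\Big)^{1/2}\lesssim\sum_hh^\alpha\min\{1,(th)^{-3}\}\lesssim t^{-\alpha}.
\]
Hence $f_1=F-V$ is bounded in both norms of the theorem. It equals $\beta$ on $\overline\cR$ and is nonpositive on $\{0<\rho<1/4\}$.

\medskip\noindent\emph{Step 3: joining the two signs.} By H\"older continuity there is a constant $0<\delta'\le\delta/2$ such that $f_1\ge-\lambda$ on $\{\rho<\delta'\}$. Take a smooth $\chi_1$ with values in $[0,1]$, equal to one on $\overline\cR$ and supported in $\{\rho<\delta'\}$. By mollifying an indicator, we can bound its derivatives in terms of $\delta'$ alone. The function $\chi_1(\lambda+f_1)$ equals $\lambda+\beta$ on $\cR_1$ and lies in $[0,\lambda]$ elsewhere.

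Construct $f_{-1}$ and $\chi_{-1}$ in the same way from $-\beta$. The two cutoffs have disjoint supports, so
\[
f=\chi_1(\lambda+f_1)-\chi_{-1}(\lambda+f_{-1})
\]
has the required properties. A term is omitted if its region is empty.

\medskip\noindent\emph{Step 4: no threshold.} Now $\lambda=0$, $\alpha\le3/2$ and $f=\beta$. On any segment, either $\beta=F$ throughout, or $\beta=0$ throughout, or $F$ has a zero. Also $|\beta|\le|F|$. These facts bound $\beta$ in $C^{\min(\alpha,1)}$, which settles the case $\alpha\le1$.

For $\alpha>1$ consider the second difference of $\beta$ at $x$ with an increment of length $h$. In the first two cases it is $O(h^\alpha)$. In the third, both it and $|F(x)|$ are at most $C(h|\nabla F(x)|+h^\alpha)$. Separating the set where $|\nabla F|\le h^{\alpha-1}$, we bound its squared $L^2$ norm by
\[
Ch^{2\alpha}+Ch^2\sum_i\int_\cB(\partial_iF)^2\,I\big[\,|F|\le Ch|\partial_iF|\,\big].
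\]
This is $O(h^{2\alpha})$ by Lemma \ref{lem:one} with $\theta=\alpha-1$. \qed

\subsection*{Proof of Lemma \ref{lem:mass}}

Note that $K_n^{-\gamma}\le\eps_n$ and $n\eps_n^2=K_n^d$. For $f$ bounded in $B^\gamma$, let $f^{(n)}$ have Fourier coefficients $\psi(k/K_n)\hat f_k$. Here $\psi$ is smooth, even, compactly supported, and equal to one on the unit ball. Since $\gamma<m$, summing over dyadic shells gives
\[
\|f-f^{(n)}\|_2\lesssim K_n^{-\gamma},\qquad\|f^{(n)}\|_{H^m}\lesssim K_n^{m-\gamma}.
\]
The map $f\mapsto f^{(n)}$ is convolution with a rescaled Schwartz function that has integral one and vanishing higher moments. It is therefore uniformly bounded on H\"older spaces, and $\|f-f^{(n)}\|_\infty\lesssim K_n^{-\alpha}\|f\|_{C^\alpha}$.

On the event $K=K_n$ we have $W=\tau W_m$ with $\tau=n^{-1/2}K_n^m$. Moreover $\eps_n/\tau=K_n^{d/2-m}$ and $\|f^{(n)}/\tau\|_{H^m}^2\lesssim nK_n^{-2\gamma}\le K_n^d$. Facts (F2) and (F3) and the prior on $K$ give
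\begin{equation}\label{eq:smallball}
\Pi(\|W-f^{(n)}\|_\infty\le\eps_n)\ge\exp(-CK_n^d).
\end{equation}

Suppose $\omega=1$, and take $f$ from Theorem \ref{thm:latent} with $g_\lambda(f)=\beta_0$. Comparing each voxel with its cell gives
\[
\|f-f^{(n)}\|_S\le\|f-f^{(n)}\|_2+Cq^{-\min(\alpha,1)}\lesssim\eps_n .
\]
The result follows from \eqref{eq:smallball} because $g_\lambda$ is $1$-Lipschitz.

Suppose next that $0<\omega<1$, so that $\gamma=\alpha$. Let $F$ and $\cR_{\pm1}$ be those of $\beta_0$, and put $\cR=\cR_1\cup\cR_{-1}$. Choose a smooth $\chi$ equal to $\pm1$ on $\overline\cR_{\pm1}$, with derivatives bounded in terms of $\delta$. The functions
\[
F_\eta=F+(\lambda-2\eta)\chi,\qquad0<\eta\le\lambda/3,
\]
are uniformly bounded in $C^\alpha$. Take $\eta=C_1\eps_n$ with $C_1$ large. By \eqref{eq:smallball}, the event $\|W-F_\eta\|_\infty\le\eta$ has probability at least $\exp(-CK_n^d)$.

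On this event $|W|\le\lambda-\eta$ on $\partial\cR$. Each cluster is therefore contained in $\cR$ or disjoint from it. Also $|g_\lambda(W)-\beta_0|\le3\eta$ on $\cR$. Taylor expansion of $F_\eta$ on $K_n^d$ equal cubes gives a piecewise polynomial within $C\eta$ of $W$. Lemma \ref{lem:cluster} then provides $O(K_n^d)$ clusters outside which $|g_\lambda(W)|\le C\eta$.

With conditional probability at least $\min(\omega,1-\omega)^{CK_n^d}$, exactly those of these clusters that lie in $\cR$ are switched on. In that case $\|\beta-\beta_0\|_\infty\le C\eta$, whatever the other switches are. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}

(a) For two coefficients $\beta$ and $\beta'$, put $t=\|\beta-\beta'\|_S$ and $u=p^{-1/2}\sum_j(\beta-\beta')(s_j)X_{1,j}$. The squared Hellinger distance for one subject is $2E[1-\exp\{-u^2/(8\sigma^2)\}]$. By Condition \ref{c:design} and the Paley--Zygmund inequality, it lies between two constant multiples of $\min(t^2,1)$. For $t\le1$ the first two moments of the log likelihood ratio are $O(t^2)$. Lemma \ref{lem:mass} thus verifies the first hypothesis of (F4), with $\eps$ a constant multiple of $\eps_n$.

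For the second, take a large constant $L_0$. We have $\Pi(K>L_0K_n)\le C\exp(-L_0^dK_n^d)$. By (F2) and (F3),
\[
\Pi\big(W_m\notin L_0K_n^{d/2}\mathbb H+K_n^{d/2-m}\mathbb B\big)\le\exp(-L_0^2K_n^d/8).
\]
For large $L_0$ these probabilities are as small as (F4) requires. Outside the two events,
\[
W\in L_0^{m+1}\eps_n(K_n^m\mathbb H+\mathbb B).
\]
By (F1), every such $W$ is within $3L_0^{m+1}\eps_n$ of one of $\exp(CK_n^d)$ piecewise polynomials, each with $CK_n^d$ pieces. By Lemma \ref{lem:cluster}, all the corresponding coefficients are covered by $\exp(CK_n^d)$ supremum norm balls of radius $6L_0^{m+1}\eps_n$. Now (F4) applies, with constants that are uniform over $\Theta_\alpha$.

(b) Choose $c_*$ so that $\beta_*\in\Theta_\alpha(M/2,\delta)$, and let $h=n^{-1/(2\alpha+d)}$. Place $N\asymp h^{-d}$ disjoint translates of a smooth nonnegative bump, of width $h$ and height $c_1h^\alpha$, inside $[1/8,3/8]^d$. For small $c_1$, adding any subset of them to $\beta_*$ gives a member of $\Theta_\alpha(M,\delta)$.

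Since $qh\to\infty$, the squared $\|\cdot\|_S$ norm of each bump is of order $c_1^2h^{2\alpha+d}$. The Varshamov--Gilbert bound gives $2^{N/8}$ subsets whose coefficients are separated by a multiple of $c_1h^\alpha$. Their Kullback--Leibler divergences are at most $Cnc_1^2h^{2\alpha}\le Cc_1^2N$. For small $c_1$, Fano's inequality gives the claim (Tsybakov, 2009, Theorem 2.5). \qed

\subsection*{Proof of Lemma \ref{lem:reduce}}

Let $\mu_0$ be the Gaussian law of the latent vector $f=\sum_kf_k\phi_k\in\mbR^S$. Define
\[
G=\{f:\|g_\lambda(f)-\beta_*\|_S\le\eps\},\qquad\Psi(f)=\inf_{u\in G}\|f-u\|_S^2,\qquad d\mu\propto e^{-a\Psi}d\mu_0,\quad a=4bn .
\]
The normalizing constant of $\mu$ is at least $\mu_0(G)>0$. Since $\|g_\lambda(f)-\beta_*\|_S^2\le2\eps^2+2\Psi(f)$, assumption \eqref{eq:doubling} gives
\[
E_\mu e^{2bn\Psi}\le\frac{\int e^{-2bn\Psi}d\mu_0}{\mu_0(G)}\le e^{(2b+2)n\eps^2}.
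\]
By Jensen's inequality,
\begin{equation}\label{eq:mu}
E_\mu\Psi\le2\eps^2,\qquad E_\mu\|g_\lambda(f)-\beta_*\|_S^2\le6\eps^2 .
\end{equation}

\medskip\noindent\emph{Step 1: few frequencies have large variance.} The function $\|f\|_S^2-\Psi(f)$ is a supremum of affine functions and hence convex. So $\mu$ has a log-convex density with respect to the Gaussian law $d\mu_1\propto\exp(-a\|f\|_S^2)\,d\mu_0$. This law is stationary, with pointwise variance
\[
\varsigma^2=\sum_k\frac{v_k}{1+2av_k}\ \ge\ \frac1{1+8b}\sum_k\min(v_k,1/n).
\]
Suppose $\varsigma>0$, and fix a voxel $s$. Under $\mu_1$, the vector $f$ is $f(s)$ times a fixed vector plus an independent remainder. Mixtures of log-convex functions are log-convex, by H\"older's inequality. Hence the density $\pi_s$ of $f(s)$ under $\mu$ is the $\mathrm N(0,\varsigma^2)$ density times a log-convex function. It follows that
\[
\tfrac12\{\pi_s(t+y)+\pi_s(t-y)\}\ge\{\pi_s(t+y)\pi_s(t-y)\}^{1/2}\ge\pi_s(t)e^{-y^2/(2\varsigma^2)}.
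\]
Integrating over $y$ gives $\pi_s(t)\le(2\pi\varsigma^2)^{-1/2}$.

On $[1/8,3/8]^d$, which contains at least a fraction $5^{-d}$ of the voxels, we have $\beta_*\ge c_0:=2^{-d}c_*$. Let $\eta=\min(\varsigma,c_0)$. At such a voxel, the event $|g_\lambda\{f(s)\}-\beta_*(s)|\le\eta/2$ confines $f(s)$ to an interval of length $\eta$. It therefore has probability less than $1/2$. With \eqref{eq:mu} this gives $5^{-d}\eta^2/8\le6\eps^2$. For small $\eps_0$ we must then have $\eta=\varsigma$, and so
\begin{equation}\label{eq:trace}
\sum_k\min(v_k,1/n)\le C\eps^2 .
\end{equation}
This is also true if $\varsigma=0$. In particular $|\Lambda|\le Cn\eps^2$.

\medskip\noindent\emph{Step 2: the other frequencies contribute little.} On the linear support of $\mu_0$, the function $\Psi$ is locally Lipschitz, and its gradient in the coordinates $f_k$ has length at most $2\Psi^{1/2}$. For $v_k>0$, Gaussian integration by parts gives
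\[
E_\mu f_k^2=v_k-av_kE_\mu(f_k\,\partial_k\Psi).
\]
Let $x^2=E_\mu\sum_{k\notin\Lambda}f_k^2$, which is finite. For $k\notin\Lambda$ we have $av_k\le4b$. Sum over these $k$, and use \eqref{eq:mu}, \eqref{eq:trace} and the Cauchy--Schwarz inequality:
\[
x^2\le C\eps^2+8bx(E_\mu\Psi)^{1/2}\le C\eps^2+12bx\eps .
\]
Hence $x\le C\eps$. With $h=\sum_{k\in\Lambda}f_k\phi_k$ we obtain $E_\mu\|g_\lambda(h)-\beta_*\|_S^2\le12\eps^2+2x^2\le C\eps^2$. Some realization of $h$ therefore has the stated property. \qed

\subsection*{Proof of Lemma \ref{lem:approx}}

By symmetry, let the coordinate be the first, with unit vector $\mathrm e_1$. Put
\[
F_*(s)=c_*\prod_j\sin^2(2\pi s^{(j)}),\qquad u=\lambda+F_*-h,\qquad r=g_\lambda(h)-\beta_* .
\]
The idea is that $u$ is small inside the positive bump and must be positive just outside it. With few frequencies, however, its values inside predict its values outside.

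The frequencies of $u$ have at most $N+3$ distinct first coordinates $k_1$. Since $|h|\le\lambda+|g_\lambda(h)|$, we have $\|u\|_S\le2\lambda+C+\|r\|_S$. Set
\[
T=n(1+\lambda),\qquad J=\lceil(N+3)\log_2(1+T^2n)\rceil,\qquad w=q^{-1}\lfloor q/(4J)\rfloor .
\]
Then $3\le J\lesssim N\log n$. For large $n$ we have $J\le n/96$, $1/(8J)\le w\le1/(4J)$ and $qw\ge12$. Apply Lemma \ref{lem:filter} to the points $\exp(2\pi\mathrm ik_1w)$, and define on the grid
\[
Qu(s)=u(s)+\sum_{j=1}^Jx_j\,u(s+jw\mathrm e_1).
\]
By Parseval's identity, $\|Qu\|_S\le\|u\|_S/T\le(C+\|r\|_S)/n$.

Let $S_0$ be the set of voxels with $-2w/3\le s^{(1)}\le-w/3$ and with all other coordinates in $[1/8,3/8]$. It contains at least a fraction $cw$ of the voxels. The translates $S_j=S_0+jw\mathrm e_1$, $0\le j\le J$, are disjoint. On all of them $F_*\ge c_0w^2$, where $c_0=2^{-d}c_*$. Moreover $\beta_*=0$ on $S_0$, and $\beta_*=F_*$ on $S_1,\ldots,S_J$.

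For $s\in S_0$ put $R(s)=\{\sum_{j=0}^Jr(s+jw\mathrm e_1)^2\}^{1/2}$. We claim that
\begin{equation}\label{eq:point}
c_0w^2\le2R(s)+|Qu(s)| .
\end{equation}
This is clear if $R(s)\ge c_0w^2$. Otherwise $g_\lambda(h)=F_*+r>0$ at each of the points $s+jw\mathrm e_1$, $1\le j\le J$. At these points $h=\lambda+g_\lambda(h)$, and so $u=-r$. The Cauchy--Schwarz inequality now gives $u(s)\le|Qu(s)|+R(s)$. On the other hand $g_\lambda(x)\ge x-\lambda$ for every $x$, so
\[
u(s)\ge F_*(s)-r(s)\ge c_0w^2-R(s).
\]
This proves \eqref{eq:point}.

Square \eqref{eq:point} and sum over $S_0$. Since the translates are disjoint,
\[
w^5\lesssim\|r\|_S^2+\|Qu\|_S^2\lesssim\|r\|_S^2+n^{-2}.
\]
Finally $w\ge c/(N\log n)$. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

Let $\eps=c_1r_n$ with $0<c_1\le1$, so that $\eps\to0$ and $n\eps^2\to\infty$. Take $b$ from Lemma \ref{lem:evidence}. We show that, for small $c_1$ and large $n$, inequality \eqref{eq:doubling} fails for every admissible pair $(\lambda,\kappa)$. Integrating its negation over the hyperprior then gives
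\[
\Pi_n(\|\beta-\beta_*\|_S\le\eps)\le e^{-2n\eps^2}\int\exp(-bn\|\beta-\beta_*\|_S^2)\,d\Pi_n .
\]
Lemma \ref{lem:evidence} with $x=n\eps^2$ completes the proof.

Suppose that \eqref{eq:doubling} holds for some pair, and take $\Lambda$ and $h$ from Lemma \ref{lem:reduce}. The set $\Lambda$ is symmetric, so all the frequencies of $h$ lie in it. None of the constants below depends on $c_1$, $\lambda$ or $\kappa$.

(a) Lemma \ref{lem:approx} applies with $N=\lceil Cn\eps^2\rceil\lesssim n^{1/6}$. It gives $\eps^2\ge c(n\eps^2\log n)^{-5}$, that is, $\eps^{12}\ge c(n\log n)^{-5}$. This is false for small $c_1$.

(b) Let $i$ be the axis in Condition \ref{c:kernel}. If $k\in\Lambda$, then $\Lambda$ contains every $l$ with $\max_j|l_j|\le|k_i|/A$, and so $|\Lambda|\ge(|k_i|/A)^d$. Thus every frequency of $h$ satisfies
\[
|k_i|\le N_0:=\lceil C(n\eps^2)^{1/d}\rceil .
\]
Lemma \ref{lem:approx} with $N=2N_0+1\lesssim n^{1/6}$ gives $\eps^{2d+10}\ge c\{n(\log n)^d\}^{-5}$. This is false for small $c_1$.

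(c) Now $\|h-\beta_*\|_S\le C\eps$, and again $h$ has no frequency with $|k_i|>N_0$. Here $N_0\to\infty$ and $N_0=o(q)$. Integration by parts gives $\hat b_1(t)=O(|t|^{-3})$ and $\hat b_2(t)=O(t^{-2})$. It also gives $\hat b_2(t)=-1/(8\pi^2t^2)$ when $t$ is a nonzero multiple of $8$. For $|t|\le q/2$, passing to the grid changes these coefficients by $O(q^{-2})$.

The grid averages of $b_1$ and $b_2$ tend to positive constants. So, for every multiple $t$ of $8$ in $(N_0,2N_0]$, the discrete Fourier coefficient of $\beta_*$ at $t\mathrm e_i$ has modulus at least $ct^{-2}$. Parseval's identity gives $\eps^2\ge cN_0^{-3}$, and hence $\eps^{2d+6}\ge cn^{-3}$. This is false for small $c_1$. \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Agapiou, S. and Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. \emph{Bernoulli} 30, 878--910.
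\item Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sbornik} 2, 295--317.
\item Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\item Bourdaud, G. and Meyer, Y. (1991). Fonctions qui op\`erent sur les espaces de Sobolev. \emph{J. Funct. Anal.} 97, 351--360.
\item Buhovsky, L., Payette, J., Polterovich, I., Polterovich, L., Shelukhin, E. and Stojisavljevi\'c, V. (2022). Coarse nodal count and topological persistence. arXiv:2206.06347.
\item Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2, 1281--1299.
\item Friston, K. J., Worsley, K. J., Frackowiak, R. S. J., Mazziotta, J. C. and Evans, A. C. (1994). Assessing the significance of focal activations using their spatial extent. \emph{Hum. Brain Mapp.} 1, 210--220.
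\item Ghisi, M. and Gobbino, M. (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 12, 1001--1021.
\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
\item Giordano, M., Ray, K. and Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. \emph{Adv. Neural Inf. Process. Syst.} 35.
\item Goldsmith, J., Huang, L. and Crainiceanu, C. M. (2014). Smooth scalar-on-image regression via spatial Bayesian variable selection. \emph{J. Comput. Graph. Statist.} 23, 46--64.
\item Grenander, U. and Szeg\H o, G. (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.
\item Kang, J., Reich, B. J. and Staicu, A.-M. (2016). Scalar-on-image regression via the soft-thresholded Gaussian process. arXiv:1604.03192. Published in \emph{Biometrika} 105 (2018), 165--184. We refer to the statements of the arXiv version.
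\item Korostelev, A. P. and Tsybakov, A. B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.
\item Li, M., Li, L. and Kang, J. (2024). Bayesian inference of spatially varying correlations via the thresholded correlation Gaussian process. arXiv:2411.18012.
\item Li, W. V. and Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. \emph{Ann. Probab.} 27, 1556--1578.
\item Lin, Z., Cao, J., Wang, L. and Wang, H. (2015). A smooth and locally sparse estimator for functional linear regression via functional SCAD penalty. arXiv:1510.08547.
\item Ma, G., Zhong, Y., Li, M., Nie, Y. and Kang, J. (2026). Sparse Bayesian modeling of EEG channel interactions improves P300 brain-computer interface performance. arXiv:2602.17772.
\item Schmeisser, H.-J. and Triebel, H. (1987). \emph{Topics in Fourier Analysis and Function Spaces}. Wiley.
\item Shi, R. and Kang, J. (2015). Thresholded multiscale Gaussian processes with application to Bayesian feature selection for massive neuroimaging data. arXiv:1504.06074.
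\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.} 36, 1435--1463.
\item van Waaij, J. and van Zanten, H. (2016). Gaussian process methods for one-dimensional diffusions: optimal rates and adaptation. \emph{Electron. J. Stat.} 10, 628--645.
\item Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.} 36, 63--89.
\item Yomdin, Y. (1985). Global bounds for the Betti numbers of regular fibers of differentiable mappings. \emph{Topology} 24, 145--152.
\item Zhu, X., Li, Y., Ma, S. and Wu, M. (2026). Sparse Bayesian deep functional learning with structured region selection. arXiv:2602.20651.
\end{list}
}

\end{document}
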